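# Multigrid for symmetric positive semidefinite problems: every approximation order below the dimension at linear cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Full multigrid is normally justified by a convergence factor that stays away from 1. For symmetric positive semidefinite problems with an unknown null space, such a bound can fail. We show that it is not needed. Consider any semidefinite form that is bounded on $H^m$, discretized on uniformly refined meshes in dimension $d\ge2$, with linear-cost matrix-vector products. Suppose that the solution lies in $H^{m+s}$, that $0<s<d$, and that the spaces approximate it with order $s$. We construct a deterministic cycle of linear cost, one application of which has error $O(h^s)$ in the energy seminorm. No coercivity, coefficient regularity or null-space information is used. The cycle is also spectrally equivalent to the inverse of a Tikhonov-regularized matrix. For $s\ge d$, we prove that order $s$ at linear cost is impossible in two computational models.

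**Keywords.** Full multigrid, semidefinite systems, null space, regularization, complexity.

## 1. Introduction

A central goal of multigrid is to solve a discrete problem with $N$ unknowns, up to the order of the discretization error, in $O(N)$ operations. The classical argument has two parts: one cycle reduces every error by a mesh-independent factor, and nested iteration supplies a good initial guess [5, 7].

Symmetric positive semidefinite (SPSD) systems arise from Neumann problems, fictitious domains, degenerate diffusion, least-squares formulations and generalized finite elements. Their null spaces can be large and unknown [18]. Convergence theories with conditions on the null space were developed in [12, 16, 20]. X. Xu [21] removed these conditions for two-grid methods. He obtained an identity for the convergence factor and an estimate for inexact coarse solvers.

The identity determines the factor, but it does not keep the factor away from 1. Already for $-\partial_1^2u=f$, no cycle of linear cost with standard coarsening and Jacobi smoothing converges uniformly (Remark 5.3). One can restore uniform two-grid convergence by spectral coarse spaces, whose size then depends on the problem [10]. One can also design methods for a particular class of discretizations, as in [2]. For nonelliptic equations, Brandt argued that full multigrid may be accurate even when its asymptotic convergence is slow [5]. This leads to our question: *with no assumption on the null space or on the small eigenvalues, can multigrid still reach the a priori order of accuracy at linear cost?*

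Several earlier results do not use a convergence factor. Cascadic multigrid [3] is analyzed through differences of consecutive Galerkin solutions, which are controlled by elliptic regularity. Multigrid methods for ill-posed equations [8, 9] rest on further links between the discrete spaces and the operator or the regularization parameter. The general bound for conjugate gradients with an $H^m$ preconditioner is $O(1/k)$ after $k$ steps, which guarantees order $h^s$ only after about $h^{-s}$ fine-grid iterations. The closest estimates known to us come from optimization. Accelerated randomized coordinate descent [17], with levels as blocks, satisfies in expectation a bound of the same shape as (3.5) below. Gradient sliding [11] assigns separate evaluation counts to two components of an objective.

We answer the question by three results.

- **An algebraic estimate.** For any SPSD matrix, any Galerkin hierarchy and any properly scaled positive definite smoothers, we construct a symmetric cycle whose error is bounded by the *best* multilevel decomposition of the solution modulo the null space (Theorem 3.2). The cycle is stable for inconsistent data. All constants are absolute.
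- **Linear complexity.** Let the dimensions grow like $2^{dl}$, $d\ge2$, and let operations on each level have linear cost. One fixed cycle of cost $O(N)$ then has energy error $O(h^s)$ for every $s<d$ and every solution of approximation order $s$ (Theorem 4.1).
- **Sharpness.** For $s\ge d$, linear cost is impossible for multigrid methods built from bounded constant stencils. It is also impossible for deterministic algorithms that access the form only through matrix-vector products (Theorem 5.2).

Our accuracy target is the order of the standard a priori estimate. We do not claim to match the actual Galerkin error, which can be smaller. Arithmetic is exact throughout.

The cycle combines familiar ingredients: deflation [15], additive multilevel smoothing [4], and polynomial recursion as in AMLI [1]. For odd cycle index, its polynomial is the square of the one used in cascadic multigrid and smoothed aggregation [3, 19]. The idea of repeatedly shrinking a spectral bound with that polynomial also comes from smoothed aggregation. The new point is an arrangement of these ingredients that needs no two-grid estimate and loses no constant factor per level.

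Section 2 defines the cycle, and Section 3 analyzes it. Section 4 treats variational problems. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Preliminaries

We use the following notation.

- $X\preceq Y$ means that $Y-X$ is SPSD.
- $\|v\|_X=(v^TXv)^{1/2}$ for $X\succeq0$.
- $X^\dagger$ and $\mathcal N(X)$ are the Moore–Penrose inverse and the null space of $X$.
- $x\asymp y$ means that $x/y$ is bounded above and below independently of the level indices.

Let $A=A_L\succeq0$. For $1\le l\le L$, let $P_l$ be any $n_l\times n_{l-1}$ matrix, not necessarily of full rank. Put
$$A_{l-1}=P_l^TA_lP_l,\qquad T_l=P_L\cdots P_{l+1},\qquad T_L=I .$$
Choose integer cycle indices $\gamma_0,\dots,\gamma_L\ge2$, and set $\kappa_l=\gamma_l\cdots\gamma_L$ and $\kappa_{L+1}=1$. We make two assumptions.

- **(A1)** Each smoother $M_l$ is symmetric positive definite, and $A_l\preceq M_l^{-1}$. We write $\|v\|_l=\|v\|_{M_l^{-1}}$.
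- **(A2)** The weights $\sigma_l>0$ are such that $\alpha_l:=\sigma_l^2/\kappa_l^2$ satisfy $\sum_{l=0}^L\alpha_l\le1$.

Assumption (A1) holds for suitably damped Richardson iteration. It also holds for symmetric Gauss–Seidel if the diagonal of $A_l$ is positive. Assumption (A2) concerns only our choice of parameters.

Define
$$S_0=\sigma_0^2M_0,\qquad S_l=\sigma_l^2M_l+P_lS_{l-1}P_l^T,\qquad S=S_L,$$
and
$$\rho_l=1+\sum_{j\le l}\alpha_j\in[1,2],\qquad H_l=\frac{S_l}{\rho_l\kappa_l^2}.$$
If $J$ is surjective, then $v^T(JJ^T)^{-1}v=\min\{\|x\|_2^2:Jx=v\}$. Hence
$$\|v\|_{S_l^{-1}}^2=\min\big\{\sigma_l^{-2}\|v_f\|_l^2+\|v_c\|_{S_{l-1}^{-1}}^2:\ v=v_f+P_lv_c\big\}\tag{2.1}$$
and
$$\|v\|_{S^{-1}}^2=\min\Big\{\sum_l\sigma_l^{-2}\|w_l\|_l^2:\ v=\sum_lT_lw_l\Big\}.\tag{2.2}$$

The cycle on level $l$ is a linear map $B_l$. Write $B_l^c=P_lB_{l-1}P_l^T$ for $l\ge1$, and let $B_0^c=0$ and $B=B_L$.

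> **Algorithm 1.** Computation of $B_lf$.
>
> 1. Coarse approximation: $u\leftarrow B_l^cf$.
> 2. For $i=1,\dots,\gamma_l-1$, with $\tau_i=1/\sin^2(i\pi/\gamma_l)$:
>    - Smoothing increment: $z\leftarrow\tau_iH_l(f-A_lu)$.
>    - Coarse correction of the increment: $u\leftarrow u+z-B_l^cA_lz$.
> 3. Return $u$.

In Step 2 the coarse cycle acts on the smoothing increment. A conventional cycle would apply it to the current residual.

**Remark 2.1.** One application of $B$ calls $B_l$ exactly $\kappa_{l+1}$ times. The smoother $M_j$ is therefore applied $\sum_{l\ge j}(\gamma_l-1)\kappa_{l+1}=\kappa_j-1$ times. Each of $A_j$, $P_j$ and $P_j^T$ is applied at most $2\kappa_j$ times. If these operations cost $O(n_j)$, the total work is $O(\sum_j\kappa_jn_j)$.

We need two elementary lemmas.

**Lemma 2.2.** *For $X,Y\succeq0$, the conditions $XYX\preceq X$, $\lambda_{\max}(XY)\le1$ and $YXY\preceq Y$ are equivalent.*

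*Proof.* The matrix $Z=X^{1/2}YX^{1/2}$ has the spectrum of $XY$ and vanishes on $\mathcal N(X)$. Since $X-XYX=X^{1/2}(I-Z)X^{1/2}$, the first two conditions are equivalent. The second is symmetric in $X$ and $Y$. ∎

**Lemma 2.3.** *For an integer $\gamma\ge2$, let*
$$q(x)=\prod_{i=1}^{\gamma-1}\Big(1-\frac{x}{\sin^2(i\pi/\gamma)}\Big),\qquad g(x)=\frac{1-q(x)}x .$$
*On $[0,1]$ we have $0\le q\le1$, $\ xq(x)\le\gamma^{-2}$ and $0\le g\le\gamma^2/3$.*

*Proof.* The normalized Fejér kernel
$$\frac{\sin^2\gamma\theta}{\gamma^2\sin^2\theta}=\frac1{\gamma^2}\sum_{j,k=0}^{\gamma-1}\cos 2(j-k)\theta$$
is a polynomial of degree $\gamma-1$ in $x=\sin^2\theta$. It has the same zeros as $q$, with multiplicities, and equals 1 at $x=0$. Thus it equals $q(x)$, which gives the first two assertions and $g\ge0$. Finally,
$$1-q(x)=\frac2{\gamma^2}\sum_{j,k}\sin^2(j-k)\theta\le\frac{2x}{\gamma^2}\sum_{j,k}(j-k)^2=\frac{\gamma^2-1}3\,x.\qquad∎$$

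## 3. Analysis of Algorithm 1

Define
$$C_l=I-B_l^cA_l,\qquad \widetilde A_l=A_lC_l,\qquad G_l=H_l^{1/2}\widetilde A_lH_l^{1/2},\qquad \Delta_l=A_l-A_lB_lA_l .$$
Let $q_l$ and $g_l$ be the polynomials of Lemma 2.3 for $\gamma=\gamma_l$. We first write the cycle in closed form.

**Lemma 3.1.** *Each $B_l$ is symmetric, and*
$$B_l=B_l^c+C_lH_l^{1/2}g_l(G_l)H_l^{1/2}C_l^T,\tag{3.1}$$
$$I-B_lA_l=C_lH_l^{1/2}q_l(G_l)H_l^{-1/2},\tag{3.2}$$
$$\Delta_l=H_l^{-1/2}\,G_lq_l(G_l)\,H_l^{-1/2}.\tag{3.3}$$

*Proof.* By induction $B_l^c$ is symmetric, so $\widetilde A_l=C_l^TA_l$ is symmetric. For any $f$, the iterates have the form $B_l^cf+C_ly_i$, where $y_0=0$ and
$$y_i=y_{i-1}+\tau_iH_l\big(C_l^Tf-\widetilde A_ly_{i-1}\big).$$
Hence $y_i=\pi_i(H_l\widetilde A_l)H_lC_l^Tf$, where the polynomial $\pi_i$ is given by $1-x\pi_i(x)=\prod_{j\le i}(1-\tau_jx)$. Taking $i=\gamma_l-1$ proves (3.1) and the symmetry of $B_l$.

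Multiply (3.1) on the right by $A_l$ and use $H_l^{1/2}C_l^TA_l=G_lH_l^{-1/2}$. This gives (3.2). Multiplying (3.2) on the left by $A_l$ gives (3.3). ∎

The next theorem is the basic estimate of the paper.

**Theorem 3.2.** *Under* (A1) *and* (A2), *$B\succeq0$ and*
$$0\preceq A-ABA\preceq2S^{-1}.\tag{3.4}$$
*If $Au=f$, then for all $w_l\in\mathbb R^{n_l}$,*
$$\|u-Bf\|_A\le\Big\|u-\sum_{l=0}^LT_lw_l\Big\|_A+\Big(2\sum_{l=0}^L\frac{\|w_l\|_l^2}{\sigma_l^2}\Big)^{1/2}.\tag{3.5}$$

*Proof.* We prove by induction that
$$B_l\succeq0,\qquad0\preceq\Delta_l\preceq\rho_l\kappa_{l+1}^2S_l^{-1}.\tag{3.6}$$
For $l=0$, all coarse terms below are absent.

The hypothesis on level $l-1$ and Lemma 2.2 give $\lambda_{\max}(B_{l-1}A_{l-1})\le1$. The matrix $B_l^cA_l$ has the same nonzero eigenvalues as $B_{l-1}A_{l-1}$. Applying Lemma 2.2 again, we obtain
$$0\preceq\widetilde A_l\preceq A_l,\qquad B_l^cA_lB_l^c\preceq B_l^c.\tag{3.7}$$
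The Galerkin relation gives
$$P_l^T\widetilde A_lP_l=\Delta_{l-1}.\tag{3.8}$$

Let $v=v_f+P_lv_c$ attain the minimum in (2.1). Put $x=\|v_c\|_{S_{l-1}^{-1}}$ and $y=\|v_f\|_l/\sigma_l$. By (3.7), (3.8), (A1) and the induction hypothesis,
$$\|v\|_{\widetilde A_l}\le\|v_f\|_{A_l}+\|v_c\|_{\Delta_{l-1}}\le\kappa_l\big(\sqrt{\alpha_l}\,y+\sqrt{\rho_{l-1}}\,x\big)\le\kappa_l\sqrt{\rho_l}\,\|v\|_{S_l^{-1}}.$$
Thus $\widetilde A_l\preceq H_l^{-1}$, that is,
$$0\preceq G_l\preceq I.\tag{3.9}$$
Lemmas 2.3 and 3.1 now give $B_l\succeq0$ and $0\preceq\Delta_l\preceq\gamma_l^{-2}H_l^{-1}$. This is (3.6), and the case $l=L$ yields (3.4).

By Lemma 2.2, $BAB\preceq B$. For every $v$, therefore,
$$\|(I-BA)v\|_A^2\le v^T\Delta_Lv\le\min\big\{\|v\|_A^2,\ 2\|v\|_{S^{-1}}^2\big\}.\tag{3.10}$$
Apply the first bound to $u-\sum_lT_lw_l$ and the second to $\sum_lT_lw_l$. With (2.2), this proves (3.5). ∎

The first term in (3.5) does not see $\mathcal N(A)$. It is thus enough that *some* solution has a good decomposition. The algorithm never computes that decomposition.

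The recursion can also end with the Moore–Penrose coarse solver of [21].

**Corollary 3.3.** *Fix $0\le l_0<L$. Set $B_{l_0}=A_{l_0}^\dagger$, $S_{l_0}=0$ and $\rho_{l_0}=1$. Use Algorithm 1 on the levels $l>l_0$, assuming* (A1) *and* (A2) *for those levels. Then (3.5) holds with the terms $l\le l_0$ omitted from its last sum.*

*Proof.* We have $B_{l_0}\succeq0$ and $\Delta_{l_0}=0$. The induction above therefore starts on level $l_0+1$, with $v_c=0$. Since $q_l\le1$, (3.3) gives $\Delta_l\preceq\widetilde A_l$. Repeated use of (3.8) yields $T_{l_0}^T\Delta_LT_{l_0}=0$. By (3.10), vectors in the range of $T_{l_0}$ contribute nothing to the error. ∎

We return to the original cycle. An energy estimate alone would allow large components in or near $\mathcal N(A)$. The next theorem controls them.

**Theorem 3.4.** *Under* (A1) *and* (A2),
$$B\preceq\tfrac{20}9S,\qquad\|(I-BA)v\|_{S^{-1}}\le\sqrt5\,\|v\|_{S^{-1}}\quad\text{for all }v .$$

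*Proof.* Let $\zeta_l^2=2\prod_{j\le l}(1+\frac89\alpha_j)$, so that $2\le\zeta_l^2\le2e^{8/9}<5$. We prove by induction that
$$B_l\preceq\frac{4\zeta_l^2}{9\kappa_{l+1}^2}S_l,\qquad\|(I-B_lA_l)v\|_{S_l^{-1}}\le\zeta_l\|v\|_{S_l^{-1}}.\tag{3.11}$$

The main step is the bound
$$\|C_lv\|_{S_l^{-1}}\le\zeta_l\|v\|_{S_l^{-1}}.\tag{3.12}$$
It is trivial for $l=0$, where $C_0=I$. For $l\ge1$, take $v_f,v_c,x,y$ as in the proof of Theorem 3.2. Then
$$C_lv=v_f+P_l\big[(I-B_{l-1}A_{l-1})v_c-B_{l-1}P_l^TA_lv_f\big].$$
Put $\beta=4\zeta_{l-1}^2/(9\kappa_l^2)$. The induction hypothesis and Lemma 2.2 give $B_{l-1}S_{l-1}^{-1}B_{l-1}\preceq\beta B_{l-1}$. By (3.7) and (A1),
$$\|B_{l-1}P_l^TA_lv_f\|_{S_{l-1}^{-1}}^2\le\beta\,v_f^TA_lB_l^cA_lv_f\le\beta\sigma_l^2y^2=\tfrac49\zeta_{l-1}^2\alpha_ly^2 .$$
Using (2.1), the Cauchy–Schwarz inequality and $\zeta_l^2\ge2$, we get
$$\|C_lv\|_{S_l^{-1}}^2\le y^2+\zeta_{l-1}^2\big(x+\tfrac23\sqrt{\alpha_l}\,y\big)^2\le y^2+\zeta_l^2\big(x^2+\tfrac12y^2\big)\le\zeta_l^2(x^2+y^2).$$
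This proves (3.12).

The matrix $H_l$ is a multiple of $S_l$. By (3.9), $H_l^{1/2}q_l(G_l)H_l^{-1/2}$ is therefore nonexpansive in the $S_l^{-1}$-norm. The second part of (3.11) follows from (3.2) and (3.12).

Inequality (3.12) is equivalent to $C_lS_lC_l^T\preceq\zeta_l^2S_l$. Since $g_l\le\gamma_l^2/3$ and $P_lS_{l-1}P_l^T\preceq S_l$, formula (3.1) gives
$$B_l\preceq\Big(\frac4{9\gamma_l^2}+\frac13\Big)\frac{\zeta_l^2}{\kappa_{l+1}^2}S_l\preceq\frac{4\zeta_l^2}{9\kappa_{l+1}^2}S_l.\qquad∎$$

**Corollary 3.5.** *Assume* (A1) *and* (A2). *Let $f=Au+\eta$, where $\eta$ need not lie in the range of $A$. For every $v$,*
$$\|u-Bf\|_A\le\|u-v\|_A+\sqrt2\,\|v\|_{S^{-1}}+\tfrac32\|\eta\|_S,$$
$$\|v-Bf\|_{S^{-1}}\le\tfrac32\|u-v\|_A+\sqrt5\,\|v\|_{S^{-1}}+\tfrac94\|\eta\|_S .$$

*Proof.* The first bound follows from (3.10) and $BAB\preceq B\preceq\frac94S$. For the second, write
$$v-Bf=(I-BA)v-BA(u-v)-B\eta,$$
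and use Theorem 3.4, $BS^{-1}B\preceq\frac94B$ and $ABA\preceq A$. ∎

**Corollary 3.6.** *If* (A1) *and* (A2) *hold and $\gamma_L=2$, then*
$$\tfrac19(A+S^{-1})^{-1}\preceq B\preceq\tfrac{29}9(A+S^{-1})^{-1}.$$

*Proof.* Let $K=A+S^{-1}$. Theorems 3.2 and 3.4 give $B^{1/2}KB^{1/2}\preceq(1+\frac{20}9)I$, which is the upper bound.

For $\gamma_L=2$ we have $g_L=1$. Thus $B=B_L^c+C_LH_LC_L^T$, with $H_L\succeq S/8$. Write $f=C_L^Tf+AB_L^cf$. From $K^{-1}\preceq S$, $AK^{-1}A\preceq A$ and (3.7),
$$\|f\|_{K^{-1}}\le\|C_L^Tf\|_S+\|B_L^cf\|_A\le\sqrt8\,\|C_L^Tf\|_{H_L}+\|f\|_{B_L^c}\le3\|f\|_B.\qquad∎$$

## 4. Accuracy and work for variational problems

### 4.1. The complexity estimate

Let $a$ be an SPSD bilinear form on a real vector space $X$, with seminorm $|\cdot|_a$. Let $V_0\subset V_1\subset\cdots\subset X$ be finite-dimensional spaces with fixed bases. These define the stiffness matrices $A_l$ and the inclusion matrices $P_l$. We identify elements of $V_l$ with their coefficient vectors. In addition to (A1), we assume the following.

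- **(A3)** For an integer $d\ge2$, $n_l\asymp2^{dl}$. Products with $A_l$, $M_l$, $P_l$ and $P_l^T$ cost $O(n_l)$.

Put $N=n_L$ and $h=2^{-L}$, with $L\ge1$. We say that $u\in X$ has *order $s$ with constant $U$* if there are $v_l\in V_l$, with $v_{-1}=0$, such that
$$U_l:=2^{ls}\big(|u-v_l|_a+\|v_l-v_{l-1}\|_l\big)\le U\qquad(l\ge0).\tag{4.1}$$
The $v_l$ need not be Galerkin solutions. In applications they are interpolants.

The input is the load vector $f=(a(u,\varphi_i))_i$, where $\{\varphi_i\}$ is the basis of $V_L$. The output is $\hat u=Bf$.

**Theorem 4.1.** *Assume* (A1) *and* (A3), *and let $u$ have order $s>0$ with constant $U$. For suitable parameters, one cycle gives*
$$|u-\hat u|_a\le C\,U h^s,\tag{4.2}$$
*where $C$ depends only on $s$ and $d$. The work is*

1. *$O(N)$ if $s<d$, and one choice of parameters serves all such $s$;*
2. *$O(N\log^2N)$ if $s=d$;*
3. *$O(N^{s/d})$ if $s>d$, using the cycle of Corollary 3.3 with $l_0=0$.*

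*Proof.* By the Cauchy–Schwarz inequality, $f\perp\mathcal N(A)$. Hence a Galerkin solution $u^*$ with $Au^*=f$ exists, and
$$|u-v|_a^2=|u-u^*|_a^2+|u^*-v|_a^2\qquad(v\in V_L).$$
Apply (3.5) to $u^*$ with $w_l=v_l-v_{l-1}$, and use this identity for $v=\hat u$ and $v=v_L$. We obtain
$$|u-\hat u|_a\le\big(1+\sqrt{2\Theta}\big)Uh^s,\qquad\Theta=\sum_l\frac{4^{s(L-l)}}{\alpha_l\kappa_l^2}.\tag{4.3}$$
It remains to choose $\kappa_l$ and $\alpha_l$. Write $j=L-l$.

*Case $s<d$.* Take
$$\kappa_l=2^{1+dj-\lfloor\sqrt j\rfloor},\qquad\alpha_l=\tfrac16\,2^{-\lfloor\sqrt j\rfloor}.\tag{4.4}$$
Then $\gamma_L=2$, and $\gamma_l\in\{2^{d-1},2^d\}$ for $l<L$. Since $\sum_{j\ge0}2^{-\lfloor\sqrt j\rfloor}=6$, assumption (A2) holds and $\sum_l\kappa_ln_l=O(N)$. Moreover,
$$\Theta\le\tfrac32\sum_{j\ge0}4^{-(d-s)j}\,8^{\lfloor\sqrt j\rfloor}<\infty .$$

*Case $s=d$.* Take $\kappa_l=(L+1)2^{dj}$ and $\alpha_l=1/(L+1)$. Then $\Theta=1$ and $\sum_l\kappa_ln_l=O(NL^2)$.

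*Case $s>d$.* For later use, we allow any $0\le l_0<L$ in Corollary 3.3. The sum $\Theta$ then runs over $l>l_0$. Put $t=(s+d)/2$ and choose
$$\gamma_L=2^{1+\lceil(s-t)(L-l_0)\rceil},\qquad\gamma_l=2^{\lceil t(l+1)\rceil-\lceil tl\rceil}\quad(l_0<l<L),$$
$$\alpha_l=(2^{s-t}-1)\,2^{-(s-t)(l-l_0)}\quad(l_0<l\le L).$$
Then (A2) holds and $\kappa_l\asymp2^{s(L-l_0)-t(l-l_0)}$. Summing geometric series gives $\Theta=O(1)$ and
$$\sum_{l>l_0}\kappa_ln_l=O\big(2^{s(L-l_0)+dl_0}\big).\tag{4.5}$$
For $l_0=0$, each coarse solve costs $O(1)$, and the work is $O(N^{s/d})$. ∎

**Remark 4.2.** For $s=1$, one can use $\gamma_l=3$ and $\sigma_l=\frac32(\frac52)^{L-l}$. Then $\sum_l\alpha_l\le9/11$ and $\Theta\le100/81$. One cycle has error at most $2.6\,Uh$ and cost $O(N)$ in every dimension $d\ge2$.

### 4.2. Finite element examples

Let $\Omega_0\subset\mathbb R^d$ be a box. Let $V_l\subset X=H^m(\Omega_0)$ be standard nested finite element or spline spaces of degree $p$, with mesh size $h_l\asymp2^{-l}$. They may be vector valued. Suppose that $a$ is a local form, so that (A3) holds, and that after scaling
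$$0\le a(v,v)\le\|v\|_{H^m(\Omega_0)}^2.\tag{4.6}$$
By the inverse inequality and the stability of the basis, the smoother $M_l=c\,h_l^{2m-d}I$ satisfies, for a suitable $c$,
$$\|v\|_{H^m}\le\|v\|_l\le Ch_l^{-m}\|v\|_{L^2}\qquad(v\in V_l).\tag{4.7}$$
Thus (A1) holds. The usual linear quasi-interpolants satisfy
$$h_l^{-m}\|u-v_l\|_{L^2}+\|u-v_l\|_{H^m}\le Ch_l^s\|u\|_{H^{m+s}},\qquad0\le s\le p+1-m;$$
see, e.g., [6]. Hence every $u\in H^{m+s}(\Omega_0)$ has order $s$ with $U=C\|u\|_{H^{m+s}}$. Given the assembled system, Theorem 4.1 yields
$$|u-\hat u|_a\le Ch^s\|u\|_{H^{m+s}(\Omega_0)}\quad\text{in }O(N)\text{ operations},$$
provided that $0<s\le p+1-m$ and $s<d$. The constants are the same for all local forms satisfying (4.6).

For $m=1$, this is the full order of linear elements in two dimensions, and of linear and quadratic elements in three. The following forms satisfy (4.6) after scaling.

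- **Degenerate diffusion on an arbitrary set.** Take $a(v,v)=\int_\Omega\nabla v^TK\nabla v$, with any measurable $\Omega\subset\Omega_0$ and any measurable field $0\preceq K\preceq I$. Small cut cells, thin gaps and disconnected pieces are allowed. The hypothesis is that some solution is the restriction of a function in $H^{1+s}(\Omega_0)$.
- **Generalized finite elements.** Take $a(v,v)=\int_\Omega|\nabla\sum_j\psi_jv_j|^2$, with $\Omega\subset\Omega_0$ open and a fixed finite set of enrichments $\psi_j\in W^{1,\infty}(\Omega)$. The hypothesis is that the solution equals $\sum_j\psi_ju_j$ with $u_j\in H^{1+s}(\Omega_0)$. Exact or near linear dependence of the shape functions plays no role.
- **Least squares.** Take $a(v,v)=\|\mathcal Lv\|^2$. Here $\mathcal L$ collects a linear differential system of order $m$ with bounded measurable coefficients, together with local boundary or observation terms that are bounded on $H^m$. The system may be of any type and need not be well posed.

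### 4.3. Noisy data and regularization

For $0<s<d$, define on $V_L$
$$\|v\|_{(s)}^2=\min\Big\{\sum_l4^{ls}\|w_l\|_l^2:\ v=\sum_lw_l,\ w_l\in V_l\Big\}.$$
Take $\kappa_l$ from (4.4) and $\sigma_l=\lambda^{-1/2}2^{-ls}$. Then $\|v\|_{S^{-1}}^2=\lambda\|v\|_{(s)}^2$. Assumption (A2) holds whenever
$$\lambda\ge c_sh^{2s},\qquad c_s=\sum_{j\ge0}4^{(s-d)j+\lfloor\sqrt j\rfloor-1}<\infty .$$

**Corollary 4.3.** *Assume* (A1), (A3) *and $0<s<d$, and use these parameters.*

1. *For every $\lambda\ge c_sh^{2s}$, the cycle costs $O(N)$ and preconditions the form $a(v,v)+\lambda\|v\|_{(s)}^2$ with condition number at most 29.*
2. *Let $a(v,w)=(\mathcal Lv,\mathcal Lw)$ for a linear map $\mathcal L$ into a Hilbert space. Let $f_i=(b,\mathcal L\varphi_i)$ with $\|b-\mathcal Lu\|\le\delta$, and suppose that $\sum_lU_l^2\le U^2$ in (4.1). For $\lambda=c_sh^{2s}$,*
$$\|\mathcal L(u-\hat u)\|\le\delta+CUh^s,\qquad\|\hat u\|_{(s)}\le C(U+\delta h^{-s}),$$
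*where $C$ depends only on $s$ and $d$.*

*Proof.* Part 1 follows from Corollary 3.6 and (4.4). For Part 2, project $b-\mathcal Lu$ onto $\mathcal LV_L$. This gives $f=A(u^*+w)$ with $\|w\|_A\le\delta$. We also have
$$\|v_L\|_{(s)}\le U,\qquad|u^*-v_L|_a\le|u-v_L|_a\le Uh^s .$$
The first estimate follows from (3.10) and $\|BAw\|_A\le\delta$. The second follows from Corollary 3.5, applied to $u^*+w$ with $v=v_L$ and $\eta=0$. ∎

In the setting of Section 4.2, real interpolation gives $\sum_lU_l^2\le C\|u\|_{H^{m+s}}^2$ when $0<s<p+1-m$. Also, (4.7) gives $\|v\|_{H^m}\le C\|v\|_{(s)}$. Suppose in addition that $s<d$ and that some seminorm obeys a conditional stability estimate
$$\|v\|_*\le C\|\mathcal Lv\|^\theta\|v\|_{H^m}^{1-\theta},\qquad0<\theta\le1 .$$
If $\|u\|_{H^{m+s}}\le1$ and $h^s\asymp\delta$, one cycle then gives $\|u-\hat u\|_*\le C\delta^\theta$ in $O(\delta^{-d/s})$ operations.

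## 5. Sharpness of the threshold $s=d$

Let $V_l$ be the periodic tensor-product splines of degree $p\ge1$ and maximal smoothness on the uniform mesh of size $2^{-l}$ of the torus $(\mathbb R/\mathbb Z)^d$, $d\ge2$. We use the B-spline basis, so $n_l=2^{dl}$. We consider two models.

- A **stencil method** is applied to the fixed form $a(u,v)=\int\partial_1u\,\partial_1v$. It starts from $f$. At cost $n_l$, it may multiply a computed vector by $P_l$, by $P_l^T$, or by a translation-invariant stencil on level $l$ of fixed maximal width, such as $A_l$. Linear combinations of computed vectors are free, and their coefficients may be chosen in any way.
- A **product algorithm** is any deterministic algorithm that receives $f$ and otherwise learns about $a$ only through products with the $A_l$, each at cost $n_l$. All other computation is free. It must handle every form with $0\le a(v,v)\le\|v\|_{L^2}^2$. In this model $\|\cdot\|_l$ is the $L^2$ norm.

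The first model includes V-, W-, AMLI- and Krylov cycles and cascadic methods with Jacobi or polynomial smoothing. It also includes Algorithm 1 with Richardson smoothers.

In either model, let $W$ be the total cost, and let $t_l$ be the number of charged operations on levels $\ge l$. Since $\sum_{l\le j}n_l\le2n_j$,
$$\sum_ln_lt_l\le2W.\tag{5.1}$$

Part 2 of the next lemma uses the classical resisting-oracle construction [13, 14], run on several levels at once.

**Lemma 5.1.** *Let $s>0$, let $\mathcal I\subset\{1,\dots,L\}$ be nonempty, and let $k_l$, $l\in\mathcal I$, be positive integers. There is $c>0$, depending only on $s,d,p$ and the stencil width, such that*
$$|u-\hat u|_a^2\ge\frac c{|\mathcal I|}\sum_{l\in\mathcal I,\ t_l+1\le ck_l}\frac{4^{-ls}}{k_l^2}\tag{5.2}$$
*in each of the following cases.*

1. *If all $k_l\le2^l$, there is one function $u$ with $\|u\|_{H^{1+s}}=1$ such that (5.2) holds for every stencil method.*
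2. *If all $k_l\le n_l/4$, then for every product algorithm there are an admissible form $a$ and a function $u$, of order $s$ with constant $(1-2^{-s})^{-1}$, such that (5.2) holds.*

*Proof of Part 1.* Fix $\chi\in C_c^\infty(0,1)$ with $\chi'=1$ on $[\frac14,\frac34]$. Put $r_l=k_l2^{-l}\le1$ and
$$u=\sum_{l\in\mathcal I}u_l,\qquad u_l=b_l\,\chi(x_1/r_l)\cos(2^l\pi x_2),$$
where $b_l>0$ is chosen so that $\|u_l\|_{H^{1+s}}=|\mathcal I|^{-1/2}$. The $u_l$ have distinct frequencies in $x_2$, so $\|u\|_{H^{1+s}}=1$.

Since $1/r_l\le2^l$, we have $\|u_l\|_{H^{1+s}}\le Cb_lr_l^{1/2}2^{l(1+s)}$. On the slab $Z_l=\{3r_l/8<x_1<5r_l/8\}$, therefore,
$$\int_{Z_l}|\partial_1u_l|^2=\frac{b_l^2}{8r_l}\ge\frac c{|\mathcal I|}\,\frac{4^{-ls}}{k_l^2}.\tag{5.3}$$

Run the method on $u$, and freeze its operations and coefficients. Every computed vector is then a sum of parts that come from the individual $u_l$. In particular, $\hat u=\sum_l\hat u_l$.

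The function $u_l$ and its load vector change sign under translation by $2^{-l}$ in $x_2$. Stencils on levels $\ge l$ and transfers between these levels preserve this property. The restriction $P_l^T$ annihilates such vectors, because the binomial refinement mask of B-splines has alternating sum zero. Hence the part coming from $u_l$ vanishes on all levels below $l$, and $u_l-\hat u_l$ changes sign under the translation. For $l'>l$, the same translation fixes $u_{l'}-\hat u_{l'}$. Since $a$ is translation invariant, these errors are mutually $a$-orthogonal.

Next, $\partial_1^2u_l=0$ for $r_l/4<x_1<3r_l/4$. The load vector of $u_l$ thus vanishes at all B-splines supported in that slab. Each operation on a level $\ge l$ moves nonzero entries a distance at most $C2^{-l}$ into the slab. If $t_l+1\le ck_l$ with $c$ small, then $\hat u_l=0$ on $Z_l$. Orthogonality and (5.3) give (5.2).

*Proof of Part 2.* Let $Y_l$ be the $L^2$-orthogonal complement of $V_{l-1}$ in $V_l$. Its dimension is at least $n_l/2\ge2k_l$. For $l\in\mathcal I$, write $k=k_l$. With orthonormal vectors $e_1,\dots,e_k\in Y_l$ still to be chosen, put
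$$a_l(v,v)=\frac14\Big[(v,e_1)^2+\sum_{i<k}(v,e_{i+1}-e_i)^2\Big],\qquad u_l=\frac{2^{-ls}}{\sqrt{k|\mathcal I|}}\sum_{i=1}^ke_i .$$
Let $a=\sum_la_l$ and $u=\sum_lu_l$. Then $a(v,v)\le\|v\|_{L^2}^2$. The partial sums of $u$ show that it has order $s$ with the stated constant. The functional $a_l(u_l,\cdot)$ depends only on $e_1$, which we fix in advance. This determines $f$.

Products on levels below $l$ do not involve $a_l$. At the $i$th product on a level $\ge l$, if $i<k$, choose $e_{i+1}$ orthogonal to $e_1,\dots,e_i$ and to these $i$ query vectors. When the algorithm stops, choose any remaining $e_i$ orthogonal to the earlier ones, to these queries and to $\hat u$. Each choice imposes fewer than $2k$ linear conditions, so it is possible. Every answer involves only vectors already chosen. The answers are therefore those of the final form $a$.

If $t_l+1<k$, then $(\hat u,e_k)=0$. Telescoping and the Cauchy–Schwarz inequality give $(v,e_k)^2\le4k\,a_l(v,v)$ for all $v$. Hence
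$$a_l(u-\hat u,u-\hat u)\ge\frac{4^{-ls}}{4k^2|\mathcal I|}.$$
Summation over $l$ gives (5.2) for any $c\le1/4$. ∎

**Theorem 5.2.** *Let $s\ge d$, fix $C_*>0$, and let $L$ be sufficiently large. Suppose that a stencil method guarantees $|u-\hat u|_a\le C_*h^s\|u\|_{H^{1+s}}$, or that a product algorithm guarantees $|u-\hat u|_a\le C_*Uh^s$ for all $u$ of order $s$ with constant $U$. Then its worst-case cost is at least a positive constant, independent of $L$, times the following.*

| | $s=d$ | $s>d$ |
|---|---|---|
| Stencil method | $N\log N$ | $N^{s(d+1)/(d(s+1))}$ |
| Product algorithm | $N\log N$ | $N^{2s/(s+d)}$ |

*All four bounds are superlinear. For product algorithms with $s>d$, and $C_*$ at least the constant in (4.2), the bound is attained up to a constant factor.*

*Proof.* Put $k_l=\lfloor\varepsilon2^{s(L-l)}\rfloor$ with a small fixed $\varepsilon\le1/4$. If $s=d$, take in both models
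$$\mathcal I=\Big\{l:\ \frac{s}{s+1}L\le l\le\frac{2s+1}{2s+2}L\Big\}.$$
If $s>d$, take $\mathcal I=\{\lceil sL/(s+1)\rceil\}$ for stencil methods and $\mathcal I=\{\lceil sL/(s+d)\rceil\}$ for product algorithms. The size conditions of Lemma 5.1 hold, and $\min_{l\in\mathcal I}k_l\to\infty$ as $L\to\infty$.

Suppose that $t_l+1\le ck_l$ for at least half of the levels in $\mathcal I$. Then (5.2) gives $|u-\hat u|_a^2\ge ch^{2s}/(2\varepsilon^2)$. For small $\varepsilon$, this contradicts the guaranteed accuracy. Hence $t_l\ge ck_l/2$ for at least half of these levels. By (5.1),
$$W\ge\frac c8\,|\mathcal I|\min_{l\in\mathcal I}n_lk_l .$$
Substituting the three choices of $\mathcal I$ gives the table.

For the last assertion, take $l_0=\lceil sL/(s+d)\rceil$. Assemble $A_{l_0}$ from $n_{l_0}$ products and use the cycle of Corollary 3.3. Both the assembly cost $n_{l_0}^2$ and the cost (4.5) are $O(N^{2s/(s+d)})$. ∎

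**Remark 5.3.** Lemma 5.1 also shows why the classical argument cannot give Theorem 4.1. Take $\mathcal I=\{L\}$ and $k_L=2^L$ in Part 1. The slab $Z_L$ carries a fixed fraction of the energy of $u$, and this part of the error survives until $t_L$ is of order $2^L$. No stencil cycle of cost $O(N)$ therefore has a convergence factor bounded away from 1.

Standard full multigrid also loses its accuracy on this problem. With Jacobi smoothing and boundedly many V-cycles per level, $t_l=O(L^2)$. Choose a single level with $k_l=2^l$ comparable to a large multiple of $L^2$. By (5.2), the worst-case error on the unit ball of $H^{1+s}$ is at least $c|\log h|^{-2s-2}$. For $s<d$ and $s\le p$, Algorithm 1 has error $O(h^s)$ at the same order of cost.

## 6. Conclusions

For SPSD problems, accuracy at linear cost does not require a uniform convergence factor. Under (A1) and (A3), one cycle reproduces every approximation order $s<d$ in the energy seminorm, whatever the null space and the small eigenvalues may be. The cycle is stable for inconsistent data and provides a uniform preconditioner for multilevel Tikhonov regularization. In the two models of Section 5, the restriction $s<d$ cannot be removed.

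At $s=d$, our upper and lower bounds differ by a factor $\log N$. The lower bounds do not cover methods that inspect the entries of a sparse matrix, for instance to build line smoothers or local factorizations. Rounding errors and practical performance have not been studied here.

## References

1. O. Axelsson and P. S. Vassilevski, *Algebraic multilevel preconditioning methods. I*, Numer. Math. 56 (1989), 157–177.
2. S. Badia and J. Manyer, *Geometric multigrid preconditioners for unfitted discretisations of the de Rham complex*, arXiv:2610.22865.
3. F. A. Bornemann and P. Deuflhard, *The cascadic multigrid method for elliptic problems*, Numer. Math. 75 (1996), 135–152.
4. J. H. Bramble, J. E. Pasciak, and J. Xu, *Parallel multilevel preconditioners*, Math. Comp. 55 (1990), 1–22.
5. A. Brandt and O. E. Livne, *Multigrid Techniques: 1984 Guide with Applications to Fluid Dynamics*, revised ed., SIAM, 2011.
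6. S. C. Brenner and L. R. Scott, *The Mathematical Theory of Finite Element Methods*, 3rd ed., Springer, 2008.
7. W. Hackbusch, *Multi-Grid Methods and Applications*, Springer, 1985.
8. B. Kaltenbacher, *On the regularizing properties of a full multigrid method for ill-posed problems*, Inverse Problems 17 (2001), 767–788.
9. J. T. King, *Multilevel algorithms for ill-posed problems*, Numer. Math. 61 (1992), 311–334.
10. O. A. Krzysik, B. S. Southworth, and H. Al Daas, *Two-level convergence of algebraic multigrid with overlapping smoothers and spectral coarse grids*, arXiv:2606.18404.
11. G. Lan and Y. Ouyang, *Accelerated gradient sliding for structured convex optimization*, Comput. Optim. Appl. 82 (2022), 361–394.
12. Y.-J. Lee, J. Wu, J. Xu, and L. Zikatanov, *A sharp convergence estimate for the method of subspace corrections for singular systems of equations*, Math. Comp. 77 (2008), 831–850.
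13. A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity 8 (1992), 153–175.
14. Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.
15. R. A. Nicolaides, *Deflation of conjugate gradients with applications to boundary value problems*, SIAM J. Numer. Anal. 24 (1987), 355–365.
16. Y. Notay, *Algebraic two-level convergence theory for singular systems*, SIAM J. Matrix Anal. Appl. 37 (2016), 1419–1439.
17. Z. Qu and P. Richtárik, *Coordinate descent with arbitrary sampling I: algorithms and complexity*, Optim. Methods Softw. 31 (2016), 829–857.
18. T. Strouboulis, I. Babuška, and K. Copps, *The design and analysis of the generalized finite element method*, Comput. Methods Appl. Mech. Engrg. 181 (2000), 43–69.
19. P. Vaněk, M. Brezina, and R. Tezaur, *Two-grid method for linear elasticity on unstructured meshes*, SIAM J. Sci. Comput. 21 (1999), 900–923.
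20. J. Xu and L. Zikatanov, *Algebraic multigrid methods*, Acta Numer. 26 (2017), 591–721.
21. X. Xu, *Convergence analysis of two-grid methods for symmetric positive semidefinite systems*, arXiv:2409.09442.
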